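# A Short Convergence Proof for Multiscale Support Vector Regression on Spheres with Data Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Zhong, Le Gia and Wang for multiscale support vector regression (SVR) on the sphere with noisy data and dynamic discarding of small coefficients. One argument covers smooth and rough targets. It uses the kernel at two auxiliary scales, one below the separation distance and one above the mesh norm, and quotes neither a sampling inequality nor a polynomial interpolation theorem. The original statement is recovered for any given finite sequence of levels. Its thresholds cannot be used with a constant independent of the number of levels. We prove the uniform statement for thresholds of order $h_j^n$ and show that this order is optimal.

**Keywords:** multiscale, support vector regression, unit sphere, sampling inequality

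## 1. Introduction

Measurements on a sphere are often scattered, noisy and expensive to store. A multiscale method represents them by a sum of corrections, each fitted to the current residual with more points and a narrower kernel than the last (see Floater and Iske, 1996). Le Gia et al. (2010) on spheres and Wendland (2010) on bounded domains proved convergence by measuring each residual in the norm of the next kernel. Rough targets were treated by Le Gia et al. (2012), and the discarding of small coefficients by Le Gia and Wendland (2014).

For noisy data, Rieger and Zwicknagl (2009) analysed SVR through sampling inequalities, and Xu et al. (2015) gave a multiscale version on domains. Zhong et al. (2019) combined multiscale SVR on the sphere with compression. Their main result says that the error decays geometrically, up to terms caused by the noise and the discarded coefficients. It appears as their Theorems 6 and 7 for smooth targets and Theorems 12 and 13 for rough targets, in the numbering of the manuscript version.

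Their proof rests on two substantial results. The first is the sampling inequality of Le Gia et al. (2006), which builds on local polynomial approximation in Euclidean domains (see Narcowich et al., 2005). The second is a theorem on stable interpolation by spherical polynomials (see Narcowich et al., 2007; Le Gia et al., 2012). Recent multilevel analyses, such as Kempf (2026) and Sharon and Wendland (2026), follow Wendland's argument and also take a sampling inequality as input.

Here we replace both results by short computations with the kernel itself. When its support radius is below the separation distance, its translates are orthogonal, and Bessel's inequality handles both rough targets and compression. When the radius is a large multiple of the mesh norm, neighbouring translates are close, and the Cauchy–Schwarz inequality gives the sampling inequality.

Several ideas are borrowed. The recursion over levels and the comparison of the SVR minimizer with a function of zero loss come from the papers above. Passing through a smooth interpolant of a rough function goes back at least to Brownlee and Light (2004), who modify the function locally and then mollify it. Estimates of the kind in Lemmas 1 and 2 are known, and our proof of Lemma 2 adapts the oscillation method of sampling theory (see Führ and Gröchenig, 2007; Nashed and Sun, 2010). Our contributions are the short derivation of the whole theorem from the scaled kernel, and the correct order of the thresholds.

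Section 2 fixes the notation and Section 3 recalls the algorithm. The entire convergence proof is in Section 4. Section 5, which that proof does not need, shows that thresholds of larger order fail.

## 2. Preliminaries

### 2.1 Sobolev spaces on the unit sphere

Let $\hat u_{lm}$ be the coefficients of a real function $u\in L_2(\mathbb S^n)$ in an orthonormal basis of spherical harmonics $Y_{lm}$, where $l$ is the degree. For $r\ge0$ and $t>0$ put

$$
\|u\|_{r,t}^2=\sum_{l,m}(1+tl)^{2r}|\hat u_{lm}|^2 .
$$

This norm increases with $r$ and with $t$. It is the $L_2$ norm when $r=0$ and the norm of $H^r=H^r(\mathbb S^n)$ when $t=1$. Comparing the weights gives, for all $t,\eta>0$,

$$
\|u\|_{r,t}\le \max\{1,t/\eta\}^r\,\|u\|_{r,\eta}, \tag{1}
$$

$$
\|u\|_{r,t}\le 2^r\big(\|u\|_{L_2}+(t/\eta)^r\|u\|_{r,\eta}\big). \tag{2}
$$

### 2.2 Scaled kernels

We work with the kernels of Zhong et al. (2019). Fix $n/2<\beta\le\sigma$. Let $W$ be continuous on $[0,\infty)$, with $W(0)=1$ and $W=0$ on $[1,\infty)$, and set

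$$
\Phi_t(x,y)=t^{-n}W(|x-y|/t)=\sum_{l,m}\hat\phi_t(l)Y_{lm}(x)Y_{lm}(y).
$$

Let $\Psi_t$ be a second family of the same form, with coefficients $\hat\psi_t(l)$. It occurs only in the analysis, and $\Psi=\Phi$ if $\beta=\sigma$. The standing hypothesis is that, for $0<t\le1$ and $l\ge0$,

$$
c_1\le(1+tl)^{2\sigma}\hat\phi_t(l)\le c_2,\qquad
c_3\le(1+tl)^{2\beta}\hat\psi_t(l)\le c_4, \tag{3}
$$

with positive constants $c_i$. The first condition holds whenever the Fourier transform of $W(|\cdot|)$ on $\mathbb R^{n+1}$ is comparable to $(1+|\xi|^2)^{-\sigma-1/2}$, as it is for Wendland's functions (Le Gia et al., 2010, Theorem 6.2). The same applies to $\Psi$ with $\beta$ in place of $\sigma$.

The native norm is given by $\|u\|_{\Phi_t}^2=\sum|\hat u_{lm}|^2/\hat\phi_t(l)$. Its inner product satisfies $\langle u,\Phi_t(\cdot,x)\rangle_{\Phi_t}=u(x)$, and likewise for $\Psi_t$. Thus (3) says that

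$$
\|u\|_{\Phi_t}\asymp\|u\|_{\sigma,t},\qquad \|u\|_{\Psi_t}\asymp\|u\|_{\beta,t},\qquad\text{uniformly for }0<t\le1 .
$$

We use these equivalences without further comment.

### 2.3 Point sets

Fix $\rho\ge1$ and $T>0$. For a finite set $X\subset\mathbb S^n$, the mesh norm $h$ is the largest geodesic distance from a point of the sphere to $X$. The separation distance $q$ is the smallest geodesic distance between two points of $X$. All point sets below are quasi-uniform, meaning that $h\le\rho q$. We write

$$
\|v\|_X^2=h^n\sum_{x\in X}v(x)^2 ,
$$

and $|a|$ for the Euclidean norm of a vector $a$. Unless stated otherwise, $C$ denotes a constant that depends only on $n,\sigma,\beta,\rho,T$ and the two kernel families.

## 3. Multiscale SVR approximation method on $\mathbb S^n$

At level $j=1,\dots,k$ we are given a set $X_j$ of $M_j$ points with mesh norm $h_j$, and noisy values $f^\delta|_{X_j}$ of a target $f^*\in H^\beta$. We choose a scale $\eta_j$, a cut-off $\varepsilon_j$, a regularization parameter $\gamma_j>0$ and a threshold $\tau_j\ge0$. Write $\Phi_j=\Phi_{\eta_j}$, $\Psi_j=\Psi_{\eta_j}$ and $|z|_\varepsilon=\max\{|z|-\varepsilon,0\}$.

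**Algorithm 1** (Zhong et al., 2019). Start with $\tilde f_0=0$. For $j=1,\dots,k$:

1. Find the minimizer $s_j=\sum_{x\in X_j}a_x\Phi_j(\cdot,x)$, over all $s\in H^\sigma$, of
$$
\frac1{M_j}\sum_{x\in X_j}\big|f^\delta(x)-\tilde f_{j-1}(x)-s(x)\big|_{\varepsilon_j}+\gamma_j\|s\|_{\Phi_j}^2 . \tag{4}
$$
2. Delete the terms with $|a_x|\le\tau_j$ to obtain $\tilde s_j$.
3. Put $\tilde f_j=\tilde f_{j-1}+\tilde s_j$.

The functional (4) is continuous, strictly convex and coercive, so it has a unique minimizer. The minimizer has the stated form because orthogonal projection onto the span of the $\Phi_j(\cdot,x)$ preserves the values on $X_j$.

We write $e_j=f^*-\tilde f_j$ for the error and $D_j\le M_j$ for the number of nonzero terms deleted at level $j$.

## 4. Multiscale analysis for smooth and rough functions on $\mathbb S^n$

We first use the kernels at a scale below the separation distance.

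**Lemma 1** *Let $X$ have $M$ points and mesh norm $h\le1$.*

*(a) $\|u\|_X\le C\|u\|_{\beta,h}$ for all $u\in H^\beta$. In particular, taking $u=1$ gives $Mh^n\le C$.*

*(b) Every $v:X\to\mathbb R$ has an extension $b\in H^\sigma$ with $\|b\|_{\sigma,h}\le C\|v\|_X$.*

*(c) If $Th\le\eta\le1$ and $d=\sum_{x\in X}a_x\Phi_\eta(\cdot,x)$, then $\|d\|_{\Phi_\eta}\le Ch^{-n/2}|a|$.*

**Proof** Put $t=h/(2\rho)$. Distinct points of $X$ are at Euclidean distance at least $2q/\pi\ge t$. By the reproducing property, the functions $t^{n/2}\Psi_t(\cdot,x)$, $x\in X$, are therefore orthonormal in the $\Psi_t$ inner product. The same is true with $\Phi$ in place of $\Psi$.

For (a), Bessel's inequality gives $t^n\sum_xu(x)^2\le\|u\|_{\Psi_t}^2\le C\|u\|_{\beta,h}^2$.

For (b), take $b=t^n\sum_xv(x)\Phi_t(\cdot,x)$. Then $b=v$ on $X$ and $\|b\|_{\Phi_t}^2=t^n\sum_xv(x)^2$. Now pass from the scale $t$ to $h$ by (1).

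For (c), part (a) and (1) give $\|d\|_X\le C\|d\|_{\Phi_\eta}$. Hence

$$
\|d\|_{\Phi_\eta}^2=\sum_xa_xd(x)\le|a|\,h^{-n/2}\|d\|_X\le Ch^{-n/2}|a|\,\|d\|_{\Phi_\eta}.\qquad\blacksquare
$$

A scale above the mesh norm gives the sampling inequality.

**Lemma 2** *There is $h_0\in(0,1]$, depending only on $n$, $\sigma$ and $W$, such that for $h\le h_0$, $\eta>0$ and $u\in H^\sigma$,*

$$
\|u\|_{\sigma,h}\le C\big(\|u\|_X+(h/\eta)^\sigma\|u\|_{\sigma,\eta}\big).
$$

**Proof** Let $h\le t\le1$, and let $w$ be the modulus of continuity of $W$. For $y\in\mathbb S^n$ let $\bar y$ be the nearest point of $X$, with ties broken by a fixed ordering. Put

$$
g_y=\Phi_t(\cdot,y)-\Phi_t(\cdot,\bar y),\qquad v(y)=u(y)-u(\bar y)=\langle u,g_y\rangle_{\Phi_t}.
$$

Since $|y-\bar y|\le h$, we have $|g_y|\le t^{-n}w(h/t)$ everywhere. So the symmetric kernel

$$
G(y,z)=\langle g_y,g_z\rangle_{\Phi_t}=g_y(z)-g_y(\bar z)
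$$

is bounded by $2t^{-n}w(h/t)$. It vanishes for $|y-z|\ge3t$, and therefore $\int|G(y,z)|\,dz\le Cw(h/t)$.

Let $F=\int v(y)g_y\,dy\in H^\sigma$. Using $2|v(y)v(z)|\le v(y)^2+v(z)^2$, we get

$$
\|F\|_{\Phi_t}^2=\iint v(y)v(z)G(y,z)\,dy\,dz\le Cw(h/t)\|v\|_{L_2}^2 .
$$

As $\|v\|_{L_2}^2=\langle u,F\rangle_{\Phi_t}$, the Cauchy–Schwarz inequality gives $\|v\|_{L_2}\le Cw(h/t)^{1/2}\|u\|_{\sigma,t}$.

The step function $u-v$ takes each value $u(x)$, $x\in X$, on a cell of measure at most $Ch^n$. Thus $\|u-v\|_{L_2}\le C\|u\|_X$. Inserting both bounds into (2) yields

$$
\|u\|_{\sigma,t}\le C\|u\|_X+C'w(h/t)^{1/2}\|u\|_{\sigma,t}+2^\sigma(t/\eta)^\sigma\|u\|_{\sigma,\eta},
$$

where $C'$ depends only on $n,\sigma,W$. Choose $h_0\le1$ with $C'w(h_0)^{1/2}\le\frac12$ and take $t=h/h_0$. The middle term is absorbed on the left, and $\|u\|_{\sigma,h}\le\|u\|_{\sigma,t}$. $\blacksquare$

We now list the hypotheses on the algorithm.

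**Assumption 3**

- **A1** The sets $X_j$ are quasi-uniform, and $h_{j+1}\le\mu h_j$ with $0<\mu<1$.
- **A2** $|f^\delta-f^*|\le\delta_j\le\delta$ on $X_j$.
- **A3** $\eta_j=\nu h_j$ with $T/\mu\le\nu\le1/h_1$. The scale $\eta_{k+1}$ is any number in $(0,\mu\eta_k]$.
- **A4** $\varepsilon_j=\delta_j$ and $0<\gamma_j\le\nu^{-\sigma}h_j^n$.
- **A5** $h_1$ is sufficiently small, namely $h_1\le h_0$ and $h_1^{n/2}\nu^{\sigma-\beta}\le1$.

The last inequality is automatic when $\beta=\sigma$; see also Remark 7. Put $\Lambda=1$ if $\beta=\sigma$, and $\Lambda=(\mu\nu)^\beta$ otherwise. For the usual choice $\nu=T/\mu$, the latter is the constant $T^\beta$.

**Theorem 4** *Let Assumption 3 hold. There is a constant $C_0$, depending only on $n,\sigma,\beta,\rho,T$ and the kernels, with the following property. Put $\alpha=C_0\mu^\beta$. If $\|e_{j-1}\|_{\Psi_j}\le1$, then*

$$
\max\big\{\|e_j\|_{\Psi_{j+1}},\|e_j\|_{L_2}\big\}\le\alpha\|e_{j-1}\|_{\Psi_j}+C_0\Lambda\delta_j+C_0D_j^{1/2}h_j^{-n/2}\tau_j . \tag{5}
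$$

**Proof** Drop the index $j$ from $X,M,h,\eta,\gamma,s$. Write $e=e_{j-1}$, $E=\|e\|_{\Psi_j}$ and $\eta'=\eta_{j+1}$. Note that $\nu\ge\mu\nu\ge T$.

*A smooth candidate.* Let $g$ be the part of $e$ of degree $l\le1/h$. For these degrees $1+\eta l\le1+\nu$, and for the others $1+hl\le(2/\nu)(1+\eta l)$. Hence

$$
\|g\|_{\sigma,\eta}\le C\nu^{\sigma-\beta}E,\qquad\|e-g\|_{\beta,h}\le C\nu^{-\beta}E .
$$

By Lemma 1(a) and (b), there is $b$ with $b=e-g$ on $X$ and $\|b\|_{\sigma,h}\le C\nu^{-\beta}E$. By (1), the function $p=g+b$ satisfies

$$
p=e\ \text{ on }X,\qquad\|e-p\|_{\beta,h}\le C\nu^{-\beta}E,\qquad\|p\|_{\Phi_\eta}\le C\nu^{\sigma-\beta}E. \tag{6}
$$

*Comparison with the minimizer.* By A2 and A4, $p$ has zero loss in (4). If $\xi(x)\ge0$ denotes the loss of $s$ at $x$, minimality gives

$$
\frac1M\sum_{x\in X}\xi(x)+\gamma\|s\|_{\Phi_\eta}^2\le\gamma\|p\|_{\Phi_\eta}^2 . \tag{7}
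$$

Thus $\|s\|_{\Phi_\eta}\le\|p\|_{\Phi_\eta}$, and so $\|p-s\|_{\sigma,\eta}\le C\nu^{\sigma-\beta}E$. Since $M\gamma\le C\nu^{-\sigma}$, we also get

$$
\|\xi\|_X\le h^{n/2}\sum_x\xi(x)\le C\big(h^{n/2}\nu^{\sigma-\beta}E\big)\,\nu^{-\beta}E\le C\nu^{-\beta}E, \tag{8}
$$

by A5 and $E\le1$. On $X$ we have $|p-s|\le2\delta_j+\xi$. Lemma 2 therefore gives $\|p-s\|_{\sigma,h}\le C(\nu^{-\beta}E+\delta_j)$. Together with (6),

$$
\|e-s\|_{\beta,h}\le C(\nu^{-\beta}E+\delta_j). \tag{9}
$$

*Change of scale.* Since $\eta'\le\mu\eta=\mu\nu h$, we deduce

$$
\|e-s\|_{\beta,\eta'}\le C(\mu^\beta E+\Lambda\delta_j). \tag{10}
$$

For $\beta<\sigma$, this is (1) applied to (9). For $\beta=\sigma$, use (2) with $t=\eta'$. There $\|e-s\|_{\sigma,\eta}\le CE$, and $\|e-s\|_{L_2}$ is bounded by (9) with $\nu^{-1}\le\mu/T$.

*Compression.* We have $e_j=(e-s)+d$, where $d$ is the sum of the deleted terms. Their coefficient vector has length at most $D_j^{1/2}\tau_j$, so Lemma 1(c) gives

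$$
\|d\|_{\beta,\eta'}\le\|d\|_{\sigma,\eta}\le CD_j^{1/2}h^{-n/2}\tau_j .
$$

Add this to (10). Both norms on the left of (5) are at most $C\|e_j\|_{\beta,\eta'}$, so (5) follows. $\blacksquare$

**Theorem 5** *Let Assumption 3 hold, with $n/2<\beta\le\sigma$ and $\|f^*\|_{H^\beta}<c_3^{1/2}$. Let $\tau\ge0$ satisfy $\alpha+C_0\Lambda\delta+\tau<1$, and choose*

$$
\tau_j\le\frac{\tau}{C_0}\Big(\frac{h_j^n}{M_j}\Big)^{1/2}. \tag{11}
$$

*Then*

$$
\|e_j\|_{\Psi_{j+1}}\le\alpha\|e_{j-1}\|_{\Psi_j}+C_0\Lambda\delta_j+\tau<1,\qquad j=1,\dots,k, \tag{12}
$$

*and*

$$
\|f^*-\tilde f_k\|_{L_2}\le\alpha^k\|f^*\|_{\Psi_1}+C_0\Lambda\sum_{i=1}^k\alpha^{k-i}\delta_i+\frac{1-\alpha^k}{1-\alpha}\,\tau . \tag{13}
$$

**Proof** By (3) and $\eta_1\le1$, we have $\|e_0\|_{\Psi_1}\le c_3^{-1/2}\|f^*\|_{H^\beta}<1$. By (11), the last term of (5) is at most $\tau$. So (12) follows by induction. For (13), use the $L_2$ bound in (5) at level $k$, and then (12) at levels $k-1,\dots,1$. $\blacksquare$

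**Remark 6** These results give Theorems 6, 7, 12 and 13 of Zhong et al. (2019), which ask for constants $C$ and $\bar M$ independent of $j$ and $f^*$. Their thresholds satisfy $\tau_j\le\kappa\tau\eta_j^{n/2}/\bar M$, where $\kappa$ depends only on $c_1,c_2,c_3$. For the given sets $X_1,\dots,X_k$, take

$$
C=C_0\max\{1,\Lambda\},\qquad\bar M=C_0\max\{1,\kappa\}\,\nu^{n/2}\max_{j\le k}M_j^{1/2}.
$$

Their thresholds then satisfy (11), so (12) and (13) give their recursions and error bounds. Here we read the last term of their (20) as $\tau$, as its proof and their Theorem 13 do. Moreover, the last term of (5) is at most $\bar M\tau_j\eta_j^{-n/2}$. This gives their estimate (10), which they too derive under the hypothesis $\|e_{j-1}\|_{\Phi_j}<1$.

This $\bar M$ depends on the finest point set, whereas the original proof asserts a value independent of $k$. Section 5 shows that no such value exists.

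**Remark 7** Since $M_jh_j^n\le C$, condition (11) holds whenever $\tau_j\le c\,\tau h_j^n$, for a constant $c>0$ independent of $k$. With these thresholds, an infinite sequence of levels gives

$$
\limsup_{k\to\infty}\|f^*-\tilde f_k\|_{L_2}\le\frac{C_0\Lambda\delta+\tau}{1-\alpha}.
$$

The constant $C_0$ does not depend on $\mu$ or $\nu$, so $\alpha<1$ for small $\mu$, for every $\beta\in(n/2,\sigma]$. The second inequality in A5 enters only in (8). It can be dropped if $\alpha$ is multiplied by $\max\{1,h_1^{n/2}\nu^{\sigma-\beta}\}$, which is also independent of $j$, $k$ and $f^*$.

## 5. Sharpness of the compression thresholds

The original proof bounds the norm of the deleted sum by the norm of one term times the number of supports that overlap at a point. That count controls the sum pointwise, but a sum of $D$ orthogonal terms of equal norm has $D^{1/2}$ times that norm. The next result shows that the thresholds themselves have to change.

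**Theorem 8** *Let Assumption 3 hold for an infinite sequence of levels with exact data. Let $0<\lambda_j\to\infty$ and $K>0$. For every sufficiently small $\tau>0$ there is $f^*\in C^\infty(\mathbb S^n)$ with $\|f^*\|_{H^\beta}<c_3^{1/2}$ such that the thresholds $\tau_j=\tau\lambda_jh_j^n$ give*

$$
\|f^*-\tilde f_k\|_{L_2}\ge K\tau\qquad\text{for all }k .
$$

**Proof** In this proof constants may also depend on $\nu$. We first show that every $d=\sum_{x\in X_j}a_x\Phi_j(\cdot,x)$ satisfies

$$
\max_x|a_x|\le C_*h_j^n\max_{X_j}|d|, \tag{14}
$$

with $C_*$ independent of $j$. This is the standard argument for inverses of band matrices (see Demko et al., 1984).

Let $A=(h_j^n\Phi_j(x,y))_{x,y\in X_j}$, so that $a^TAa=h_j^n\|d\|_{\Phi_j}^2$ and $Aa=h_j^n\,d|_{X_j}$. If $b$ extends $a$ as in Lemma 1(b), then

$$
|a|^2=\langle d,b\rangle_{\Phi_j}\le Ch_j^{n/2}|a|\,\|d\|_{\Phi_j}.
$$

With Lemma 1(c), this places the spectrum of $A$ in $[1/B,B]$ for some $B>1$ independent of $j$. Hence $A^{-1}=B^{-1}\sum_{m\ge0}(I-A/B)^m$.

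Row $x$ of $(I-A/B)^m$ has Euclidean length at most $(1-B^{-2})^m$. It is supported on the points $y$ with $|x-y|\le m\eta_j$, and by separation there are at most $C(1+m)^n$ of these. Its absolute sum is therefore at most $C(1+m)^{n/2}(1-B^{-2})^m$. Summing over $m$ proves (14).

Put $L=2K|\mathbb S^n|^{-1/2}$, where $|\mathbb S^n|$ is the surface area, and choose $J$ so that $\lambda_j\ge2C_*L$ for $j>J$. Take a smooth $f_0$ that vanishes on the finite set $X_1\cup\dots\cup X_J$ and satisfies $0\le f_0\le L$ and $\|f_0\|_{L_2}\ge K$. Let $f^*=\tau f_0$, which meets the norm condition for small $\tau$.

We show by induction that $\tilde f_j=0$ for all $j$. Suppose that $\tilde f_{j-1}=0$. If $j\le J$, the data vanish and $s_j=0$. If $j>J$, the comparison (7) with $p=f^*$ gives

$$
\max_{X_j}|f^*-s_j|\le M_j\gamma_j\|f^*\|_{\Phi_j}^2\le C\tau^2\|f_0\|_{H^\sigma}^2\le L\tau
$$

for $\tau$ small, independently of $j$. By (14), every coefficient of $s_j$ is at most $2C_*L\tau h_j^n\le\tau_j$ in modulus, and is deleted. Thus $\tilde f_j=0$, and the error at every level is $\|f^*\|_{L_2}\ge K\tau$. $\blacksquare$

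**Remark 9** Thresholds $\tau_j=c\,\tau\eta_j^{n/2}$ with a fixed $c>0$ correspond to $\lambda_j=c\,\nu^{n/2}h_j^{-n/2}\to\infty$. For any $\alpha<1$, taking $K>1/(1-\alpha)$ in Theorem 8 contradicts (13) for large $k$. Hence $\bar M$ in Remark 6 cannot be independent of $k$, and the order $h_j^n$ in Remark 7 cannot be improved by any factor tending to infinity.
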